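# Identifiability of a multiplicative frailty in gap time models with unspecified history covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Dependence between recurrent gap times can come from a frailty or from an effect of the event history. If the history may act in any way, every frailty distribution fits. We consider a positive, time-constant, multiplicative frailty with arbitrary distribution. The hazard is a nonparametric function of the gap time, the recurrence count and a covariate computed from the past gaps. Our main theorem compares two models whose covariates may be unrelated. Suppose that each model is continuously differentiable, updates its covariate recursively, and needs its frailty on every open set of histories of some length. If the two generate the same observed law, they have the same frailty distribution and individual hazard, up to scale. For a given continuous covariate of dimension $d$, at most $d+1$ frailty distributions fit up to scale, and this bound is attained. For a given recursive covariate, the frailty is identified whenever the frailty-free model fails. Among models with finite memory, only mixed Poisson processes are ambiguous. No moment conditions or external regressors are used, and the observation window may be arbitrarily short.

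**Keywords** Recurrent event · Gap time hazard function · Frailty · Dynamic covariate · Nonparametric identification

## 1 Introduction

Patients who have relapsed often tend to relapse again soon, and the same is true of machines that fail and drivers who file claims. Each event may raise the subject's risk, or the subject may have been at high risk from the start. Preventing an event lowers later risk only in the first case, so the distinction matters in practice. Feller (1943) pointed out that the two mechanisms can give identical distributions. Heckman and Borjas (1980) studied the same question for spells of unemployment.

Du (2009) estimated the gap time hazard nonparametrically by penalized likelihood. To avoid the difficulties of random effects, he represented the history by recurrence-specific covariates, such as the number of past recurrences. Aalen et al. (2004) also used dynamic covariates in place of a frailty, and Du et al. (2011) combined splines with a parametric frailty. These approaches raise two questions. Can a frailty be separated from a nonparametric effect of a history covariate? And does the answer depend on which covariate the analyst chose?

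Some restriction is necessary, because a free hazard can absorb any frailty distribution; see Liu (2026) for a recent account. Elbers and Ridder (1982) identified the single-spell model from proportional regressors and a finite frailty mean. Honoré (1993) showed that two spells with a shared frailty identify spell-specific hazards without either assumption. He also treated a multiplicative effect of the lagged duration, using regressors. Frijters (2002) and Picchio (2011) gave further results on lagged durations, and Abbring et al. (2003) studied the product of a count effect and a calendar time effect. More recently, Chen et al. (2025) proved generic identifiability for a parametric model with internal covariates and normal random effects. Bonhomme et al. (2025) identified a Weibull model with lagged durations and unrestricted heterogeneity. They also allow frailty-dependent feedback in the regressors, which we do not consider. In all of this work, the way in which the history enters the hazard is specified in advance.

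We show that it need not be. Call a frailty *needed* if the model's covariate alone fails to explain the observed hazard on every open set of histories of some length. Theorem 1 states that, over all continuously differentiable models with recursively updated covariates of any dimension, an observed law admits at most one needed frailty, up to scale. Two analysts who use different covariates of this kind, fit the law exactly and both need a frailty must therefore report the same individual hazards. Theorems 2 and 3 describe the ambiguity for a given covariate and for finite memory, without assuming differentiability. To our knowledge, neither uniqueness across covariates nor the sharp bound $d+1$ of Theorem 2 has an earlier counterpart.

Section 2 sets up the model and states the theorems. Section 3 gives examples, and Sect. 4 applies the results to Du's bladder tumor model. Section 5 discusses limitations. The proofs are in Appendices A–C.

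## 2 Identification of the frailty

### 2.1 Model

Baseline covariates and the censoring time are recorded for every subject, so we condition on them. The model is assumed to hold conditionally, and the frailty distribution may depend on both. A subject is thus observed on a window $[0,\tau)$, where $0<\tau\le\infty$.

A *history* of length $k$ is a vector $x=(t_1,\dots,t_k)$ of positive gap times with $|x|=t_1+\dots+t_k<\tau$. These form an open set $\mathcal X_k$, and $\mathcal X_0=\{\emptyset\}$. We write $(x,y)$ for $x$ followed by further gaps $y$.

A *model* is a pair $(H,G)$. The frailty $Z$ has distribution $G$ on $(0,\infty)$, and
$$P(T_{k+1}>t\mid Z,\ (T_1,\dots,T_k)=x)=\exp\{-ZH(t|x)\},\qquad 0\le t<\tau-|x|.$$
The cumulative hazard $H$ is jointly continuous and strictly increasing in $t$, with $H(0|x)=0$. The *exposure* $A$ is defined by $A(\emptyset)=0$ and $A(x,t)=A(x)+H(t|x)$. For $a>0$, let
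$$\varphi_k(a)=\log\int z^ke^{-az}\,G(dz),\qquad \psi_k=-\varphi_k'=e^{\varphi_{k+1}-\varphi_k},$$
and let $\varphi_0(0)=0$. Each $\varphi_k$ is analytic on $(0,\infty)$ and decreases strictly to $-\infty$. Differentiation gives the familiar selection identity
$$\psi_k'=-\psi_k(\psi_{k+1}-\psi_k).\tag{1}$$
If $G$ is nondegenerate, then $\psi_{k+1}>\psi_k$ by the Cauchy–Schwarz inequality, so $\psi_k$ is strictly decreasing. If $G$ is degenerate, $\psi_k$ is constant.

Given $x\in\mathcal X_k$, the law of $Z$ is proportional to $z^ke^{-zA(x)}G(dz)$. The *observed* cumulative hazard is therefore
$$\Lambda(t|x)=\varphi_k(A(x))-\varphi_k(A(x,t))=\int_0^{H(t|x)}\psi_k(A(x)+b)\,db.\tag{2}$$
This function is continuous, and every nonempty open set of histories has positive probability. Hence two models give the same law to the first $K$ recurrences in the window exactly when their functions $\Lambda$ coincide on histories of length less than $K$. We then say that they *agree to order $K$*. Marking the second model by tildes, this means that
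$$\varphi_k(A)-\tilde\varphi_k(\tilde A)\ \text{ takes the same value at $x$ and at $(x,t)$},\qquad x\in\mathcal X_k,\ k<K.\tag{3}$$

Write $G\sim\tilde G$ if $\tilde G$ is the law of $Z/c$ for some $c>0$. In that case (3) gives, by induction, $\tilde H=cH$ on histories of length less than $K$. Identifying $G$ up to scale thus identifies the hazard up to the same scale. On the other hand, for any $\Lambda$ and any $G$, equation (2) can be solved recursively for $H$. Without restrictions on $H$, the data say nothing about $G$.

A model *has covariate $U$*, where $U$ is a function of the history, if
$$H(t|x)=H_k(t,U(x)),\qquad x\in\mathcal X_k.$$
The count $k$ is always allowed to enter freely and is not included in the dimension of $U$. If $x,x'\in\mathcal X_k$ have $U(x)=U(x')$, then (2) shows that for $t>0$,
$$\Lambda(t|x)\ne\Lambda(t|x')\iff G\text{ is nondegenerate and }A(x)\ne A(x').\tag{4}$$
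We call $U$ *sufficient* on a subset of $\mathcal X_k$ if, on that subset, $U(x)=U(x')$ implies $\Lambda(t|x)=\Lambda(t|x')$ wherever both sides are defined. Sufficiency says that a frailty-free model of Du's type fits there. It depends only on $U$ and the observed law.

### 2.2 Unspecified covariate

We use the following conditions.

**Condition 1:** There are maps $F_k$ with $U(x,t)=F_k(t,U(x))$ for $x\in\mathcal X_k$.

**Condition 2:** On $\mathcal X_k$, the covariate takes values in some $\mathbb R^{d_k}$. Both $F_k$ and $H_k$ are continuously differentiable on an open set containing all pairs $(t,U(x))$ with $x\in\mathcal X_k$ and $0<t<\tau-|x|$.

**Condition 3:** For some $j\ge1$, $U$ is sufficient on no nonempty open subset of $\mathcal X_j$.

Condition 1 says that the covariate is updated at each recurrence from its previous value. Condition 2 lets the dimension grow with $k$ and allows Weibull-type singularities at $t=0$. Condition 3 says that the frailty is needed. By (4), it holds exactly when $G$ is nondegenerate and $A$ is a function of $U$ on no nonempty open subset of $\mathcal X_j$.

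**Theorem 1** *Let $(H,G)$ and $(\tilde H,\tilde G)$ have covariates $U$ and $\tilde U$, and let each satisfy Conditions 1–3. If they generate the same observed law, then $G\sim\tilde G$ and $\tilde H$ is a constant multiple of $H$.*

*More precisely, let $j$ be the larger of the two indices in Condition 3, and let $d$ be the larger of the two covariate dimensions on $\mathcal X_j$. There is an integer $K_1(d)$, depending only on $d$, such that agreement to order $j+K_1(d)$ implies $G\sim\tilde G$.*

No relation between $U$ and $\tilde U$ is assumed. If the true model satisfies Conditions 1–3, any other frailty distribution can still be made to fit. But under Conditions 1 and 2, that frailty is then superfluous on some open set of histories of every length.

### 2.3 Specified covariate

The next two theorems use neither Condition 2 nor Condition 3.

**Theorem 2** *Let $U$ take values in $\mathbb R^d$ and be continuous on each $\mathcal X_k$. There is an integer $K_2(d)$, depending only on $d$, such that any collection of models with covariate $U$ that agree to order $K_2(d)$ contains at most $d+1$ frailty distributions up to scale. For every $d$, the bound is attained for some $U$ by models that agree to all orders.*

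A model has *finite memory* if, for some $m$, $H(t|x)$ depends only on $t$, the count $k$ and the calendar times of the last $m$ recurrences. This permits arbitrary interactions among gap time, calendar time, count and finitely many lagged gaps. A model is *mixed Poisson* if $H(t|x)=B(|x|+t)-B(|x|)$ for some function $B$.

**Theorem 3** *(a) Let a model have a covariate $U$ that takes values in any set and satisfies Condition 1. If $U$ is not sufficient on $\mathcal X_k$, then every model with covariate $U$ that agrees with it to order $k+2$ has the same frailty distribution up to scale.*

*(b) Up to scale, an observed law is generated by at most one finite-memory model, unless it is the law of a mixed Poisson model with nondegenerate frailty. Such a law is generated by exactly two: that model and a frailty-free one.*

Within finite memory, then, the mixed Poisson ambiguity behind Feller's observation is the only one.

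## 3 Examples

*Example 1 (count only)* Let $U$ be constant, so that $H(t|x)=H_k(t)$. Condition 3 holds with $j=1$ whenever $G$ is nondegenerate. Uniqueness within this class is essentially the result of Honoré (1993). For continuously differentiable $H_k$, Theorem 1 extends it to all competitors satisfying Conditions 1–3. □

*Example 2 (unbounded memory)* In an exponential self-exciting model, $U(\emptyset)=0$, $U(x,t)=1+e^{-\beta t}U(x)$, and the hazard is $Z\{\mu+\theta U(x)e^{-\beta t}\}$. On $\mathcal X_1$ we have $U=1$ and $A=\mu t_1$.

In a virtual age model of Kijima (1989), $U(\emptyset)=0$, $U(x,t)=\rho\{U(x)+t\}$ with $0<\rho<1$, and $H_k(t,u)=(u+t)^\gamma-u^\gamma$. On $\mathcal X_2$ we have $A=(1-\rho^\gamma)t_1^\gamma+(U/\rho)^\gamma$.

Both satisfy Conditions 1–3 for every nondegenerate $G$. Theorem 1 identifies $G$ without knowledge of these parametric forms or updating rules. □

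*Example 3 (sharpness of Theorem 2)* Let the observed process be Poisson, $\Lambda(t|x)=t$. Choose distinct $\alpha_1,\dots,\alpha_d>0$ and put $U_i(x)=\sum_{l=1}^k t_l/(\alpha_i+l-1)$. Let $G_i$ be gamma with shape $\alpha_i$ and rate 1, and let
$$H^i(t|x)=e^{U_i(x)}\{e^{t/(\alpha_i+k)}-1\}.$$
Then $1+A^i=e^{U_i}$, and (2) gives $\Lambda(t|x)=t$. Together with the frailty-free model, these are $d+1$ models with the same covariate $(U_1,\dots,U_d)$ and pairwise inequivalent frailties. □

*Example 4 (role of Condition 3)* In Theorem 1 it is not enough that each frailty be needed somewhere. Take nondegenerate $G_1\not\sim G_2$. Let $\Lambda^i$ come from the model with frailty $G_i$ in which $\Lambda^i(t|\emptyset)=t$ and $H(t|x)=t$ for $x\neq\emptyset$. Choose disjoint compact intervals $J_1,J_2\subset(0,\tau)$ and a smooth $\chi$ with values in $[0,1]$, equal to 1 near $J_1$ and to 0 near $J_2$. Put $\Lambda(t|\emptyset)=t$, and otherwise
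$$\Lambda=\chi(t_1)\Lambda^1+\{1-\chi(t_1)\}\Lambda^2.$$
Solving (2) with $G_i$ gives a smooth $H^i$ that equals $t$ when $t_1$ is near $J_i$. This model has covariate $(\theta_i(t_1),t_2,\dots,t_k)$, where $\theta_i$ is smooth, constant on $J_i$, and has positive derivative elsewhere. Both models satisfy Conditions 1 and 2, and the $i$th needs its frailty when $t_1\in J_i$. □

## 4 Application: the bladder tumor model

The final model of Du (2009) involves gap time, treatment, the initial number of tumors and the recurrence count. Its fitted hazard is higher after three recurrences than after one. This could reflect either progression or selection of frail patients.

Suppose that a hazard of this form holds conditionally on a frailty. Given the baseline covariates, we are in Example 1. If $G$ is nondegenerate, (2) shows that $\Lambda(t|t_1)$ is strictly decreasing in $t_1$. So the count never replaces the frailty exactly, and Theorem 3(a) identifies $G$ from the first three recurrences. Ratios of individual hazards at different counts do not involve the scale and are therefore identified from the observed law. When the $H_k$ are continuously differentiable, Theorem 1 shows that no competing model satisfying Conditions 1–3 can fit that law with different ratios.

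If the frailty is also independent of the baseline covariates, it is enough to identify $G$ in one stratum. Equation (2) then gives $H$ in every stratum on a common scale, and hence the individual treatment effect. These statements concern the law of exact recurrence times. We have not reanalyzed the data, which come from periodic examinations.

## 5 Discussion

The results show that the separation of frailty from event dependence can rest on a qualitative assumption: the individual hazard forgets part of the exposure that the subject has accumulated. Under Conditions 1–3 one need not know what it forgets.

There are three limitations. First, the frailty is strictly positive, multiplicative and constant in time. A time-varying frailty behaves differently; for example, a stationary exponential self-exciting process is also a Cox process (Petrillo 2026). Second, the bounds $K_1$ and $K_2$ come from a compactness argument and are not explicit. Third, we prove identification only. We give no convergence rates and no stability bound for models that fit approximately.

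## Appendix A: two lemmas

Let two models agree to order $k+1$, where $k\ge1$, and fix $x\in\mathcal X_k$. Put $a=A(x)$ and $\tilde a=\tilde A(x)$. For $b\ge0$, define $R=R_x$ and $f_l$ by
$$\tilde\varphi_k(\tilde a+R(b))-\tilde\varphi_k(\tilde a)=\varphi_k(a+b)-\varphi_k(a),\qquad f_l(b)=\frac{\psi_l(a+b)}{\tilde\psi_l(\tilde a+R(b))}.$$
These functions are analytic, including at $b=0$. By (3),
$$\tilde H(t|x)=R(H(t|x)),\qquad R'=f_k,\qquad \lim_{t\downarrow0}\frac{\tilde H(t|x)}{H(t|x)}=\frac{\psi_k(A(x))}{\tilde\psi_k(\tilde A(x))}.\tag{5}$$
By (1), $(\log f_k)'=-(\psi_{k+1}-\psi_k)+f_k(\tilde\psi_{k+1}-\tilde\psi_k)$, which simplifies to
$$R''/R'=\psi_{k+1}(a+b)\,(f_k/f_{k+1}-1).\tag{6}$$

**Lemma 1** *If $f_k=f_{k+1}$ on an interval, then $G\sim\tilde G$.*

*Proof* By (6) and analyticity, $R(b)=cb$. Rescale the second model so that $c=1$. Uniqueness of Laplace transforms gives $z^ke^{-\tilde az}\tilde G(dz)\propto z^ke^{-az}G(dz)$. Thus $\tilde G(dz)\propto e^{-\delta z}G(dz)$ with $\delta=a-\tilde a$. Exchanging the models if necessary, assume $\delta\ge0$.

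Now $\tilde\varphi_l(s)=\varphi_l(s+\delta)+\text{const}$ for every $l$. By (3), $\varphi_l(A)-\varphi_l(\tilde A+\delta)$ has the same value at the initial segments of $x$ of lengths $l$ and $l+1$. We have $A=\tilde A+\delta$ at $x$, and each $\varphi_l$ is injective. Descending induction gives $A=\tilde A+\delta$ at $\emptyset$, so $\delta=0$. □

The next lemma characterizes the gamma distribution. It uses two known results.

(F1) Let $\mathbb F$ be a differential field of characteristic zero with field of constants $C$. Suppose that $\theta_i'=g_i'/g_i$ for $i=1,\dots,n$, and that no nontrivial product of integer powers of the $g_i$ lies in $C$. Then $C(\theta_1,\dots,\theta_n,g_1,\dots,g_n)$ has transcendence degree at least $n+1$ over $C$ (Ax 1971, Theorem 3).

(F2) A finitely generated extension of an algebraically closed field $C$ is the function field of a normal projective variety. Its prime divisors $P$ define discrete valuations $\operatorname{ord}_P$ that are trivial on $C$. A nonzero element has order zero at all but finitely many $P$, and it lies in $C$ if it has order zero at every $P$ (Hartshorne 1977, Sects. I.3, I.4 and II.6).

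**Lemma 2** *For each $n$ there is an integer $L(n)\ge1$ with the following property. Let $G$ be nondegenerate and $j\ge0$. If $\psi_j,\dots,\psi_{j+L(n)}$, or their reciprocals, span a space of dimension at most $n$, then $G$ is a gamma distribution.*

*Proof* **Step 1: An algebraic statement.** Let $\mathbb F$ be a differential field of characteristic zero whose field of constants $C$ is algebraically closed. Let $g_0,g_1,\dots$ be distinct nonzero elements, and suppose that there are $\theta_l\in\mathbb F$ with
$$\theta_l'=g_l'/g_l=g_l-g_{l+1}.\tag{7}$$
Assume that either the $g_l$ or the $y_l=1/g_l$ span a finite-dimensional $C$-space $E$. We claim that $g_{l+1}/g_l\in C$ for some $l$.

The field $C(E)$ is finitely generated, and by (7) it contains the space $E'$ of derivatives of elements of $E$. Apply (F2) to it. We first find a finite set $S$ of divisors outside which every $g_l$ has order zero.

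If $E$ is spanned by the $y_l$, write (7) as $y_l=y_{l+1}(1+y_l')$. Let $S$ consist of the zeros of $y_0$ and the poles of a basis of $E+E'$. Outside $S$, both factors on the right have nonnegative order, and $y_0$ has order zero. By induction, so does every $y_l$.

If $E$ is spanned by the $g_l$, then $\theta_l'\in E$, so the $\theta_l$ also span a finite-dimensional space. All the $\theta_l$ and $g_l$ therefore lie in a field of finite transcendence degree. By (F1), there is a finite subfamily of the $g_l$ that is maximal among those multiplicatively independent modulo constants. Some nonzero power of each $g_l$ is a constant times a product of powers of this subfamily. Let $S$ consist of the zeros and poles of the subfamily.

Elements with different orders at $P$ are linearly independent over $C$. So in both cases, each $\operatorname{ord}_P$ with $P\in S$ takes finitely many values on the $g_l$. By (F2), the $g_l$ fall into finitely many proportionality classes. There are then $l<l'$ and $c,c^*\in C$ with $g_{l'}=cg_l$ and $g_{l'+1}=c^*g_{l+1}$. Here $c\ne1$ because the $g_l$ are distinct. Since $g_l$ and $g_{l'}$ have the same logarithmic derivative, (7) gives $(c-1)g_l=(c^*-1)g_{l+1}$. This proves the claim.

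**Step 2: A uniform bound.** We use an ultrapower, in the manner of van den Dries and Schmidt (1984). Suppose that no $L(n)$ exists. For each $N$, choose a nondegenerate, non-gamma $G_N$ and an index $j_N$ satisfying the hypothesis with $N$ in place of $L(n)$. Passing to a subsequence, assume that the same one of the two alternatives always holds.

Let $\mathbb F$ be a nonprincipal ultrapower of the field of meromorphic germs at $a=1$, with componentwise differentiation. Its constants form an ultrapower of $\mathbb C$, which is algebraically closed. Let $g_l$ and $\theta_l$ be the classes of $(\psi^{G_N}_{j_N+l})_N$ and $(\log\psi^{G_N}_{j_N+l})_N$. The $g_l$ are distinct and nonzero, and (7) follows from (1). Any $n+1$ of the $g_l$, or of their reciprocals, are linearly dependent over the constants, because this holds in all components with large $N$.

By Step 1, some $G=G_N$ has $\psi_{i+1}/\psi_i$ constant for some $i$. Write this constant as $1+1/\gamma$, with $\gamma>0$. Then (1) gives $(1/\psi_i)'=1/\gamma$, so $e^{\varphi_i(a)}\propto(a+\beta)^{-\gamma}$ with $\beta\ge0$. Hence $G(dz)\propto z^{\gamma-i-1}e^{-\beta z}dz$. As $G$ has finite mass, it is gamma, a contradiction. □

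## Appendix B: proof of Theorem 1

Put $K_1(d)=L(2d+5)+2$ and $K=j+K_1(d)$. Suppose that the models agree to order $K$ and that $G\not\sim\tilde G$. Both frailties are nondegenerate by Condition 3.

**Step 1: Hidden directions.** By Conditions 1 and 2, $U$ and $A$ are continuously differentiable on each $\mathcal X_k$. For $x$ of a fixed length,
$$A(x,y)=A(x)+\Gamma(U(x),y),\tag{8}$$
where $\Gamma$ is continuously differentiable in its first argument. Call a vector $\xi$ *hidden* at $x$ if $dU(\xi)=0$ and $dA(\xi)=1$.

Consider histories of the length given by Condition 3. The ranks of $dU$ and $d(U,A)$ are locally constant on a dense open set. They differ there, since otherwise the rank theorem would make $A$ locally a function of $U$. So hidden vectors exist on a dense open set. If $\xi$ is hidden at $x$, then $(\xi,0)$ is hidden at $(x,t)$, so the same holds for every greater length.

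There is thus a nonempty open set $O\subset\mathcal X_j$ on which $dU$ has constant rank and each model has a hidden vector at every point. A level set of $U$ in $O$ contains a curve $x(a)$, indexed by a compact interval $I\subset(0,\infty)$ of positive length, with
$$U(x(a))=u,\qquad A(x(a))=a.$$
For each $a$, choose a vector $\xi(a)$ that is hidden at $x(a)$ for the *second* model. No continuity in $a$ is required. We consider only continuations $y$, possibly empty, with $|y|<\tau-\max_I|x(a)|$.

Differentiate in $x$ at $x(a)$ along $\xi(a)$, keeping $y$ fixed. By (8) for the second model, $\tilde A(x,y)$ has derivative 1. By (8) for the first, $A(x,y)$ has derivative
$$w(a,y)=dA(\xi(a))+\nabla_u\Gamma(u,y)\cdot dU(\xi(a)).$$
The functions $w(\cdot,y)$ on $I$ therefore lie in a space of dimension at most $d+1$ that does not depend on $y$.

**Step 2: A finite-dimensional space.** Define
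$$m_l(a,y)=\psi_l(A)\,w(a,y)-\tilde\psi_l(\tilde A),$$
with $A$ and $\tilde A$ evaluated at $(x(a),y)$. Let $E$ be the span of $m_j(\cdot,\emptyset)$ and all the $w(\cdot,y)$. Then $\dim E\le d+2$. In particular, $E$ is closed under pointwise limits, and hence under differentiation in a parameter.

Let $(x(a),y)$ have length $k<K$. Differentiating (3) along $\xi(a)$ gives
$$m_k(a,(y,t))=m_k(a,y).\tag{9}$$
Parametrize the last gap by $b=H(t|x(a),y)$, which does not depend on $a$, and write a dot for $d/db$. At $(y,t)$ we have $\dot A=1$ and $\dot{\tilde A}=f_k$, where $f_k=\psi_k(A)/\tilde\psi_k(\tilde A)$. By (9),
$$w=\{m_k(a,y)+\tilde\psi_k(\tilde A)\}/\psi_k(A).\tag{10}$$
So $A$, $\tilde A$, $w$ and every $m_l$ are analytic in $b$, and at $b=0$ they take their values at $y$. Differentiating (10) and using (1),
$$\dot w=(\psi_{k+1}-\psi_k)w-(\tilde\psi_{k+1}-\tilde\psi_k)=m_{k+1}-m_k.\tag{11}$$

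Since $\dot w\in E$, equations (9) and (11) give $m_{k+1}(\cdot,(y,t))-m_k(\cdot,y)\in E$. By induction, $m_k(\cdot,y)\in E$ whenever $(x(a),y)$ has length $k\le K$. Now append further gaps and let them tend to zero one at a time, the last one first. This yields
$$m_l(\cdot,y)\in E\quad\text{whenever}\quad j+\operatorname{length}(y)\le l\le K.\tag{12}$$

**Step 3: Both frailties are gamma.** Consider a continuation by a single gap $t$, with parameter $b$, and let $j+2\le l\le K$. Differentiate $m_l(\cdot,t)$ in $b$. Also differentiate $m_l(\cdot,(t,t'))$ in the parameter of $t'$, at zero. By (11) and (12),
$$w\,\psi_l'(A)+(m_{k+1}-m_k)\,\psi_l(A)-f_k\,\tilde\psi_l'(\tilde A)\in E,\qquad k=j,\ j+1,$$
where everything is evaluated at $(x(a),t)$, so that $A=a+b$. Multiply the first relation by $f_{j+1}$ and the second by $f_j$, and subtract. The term $\tilde\psi_l'$ cancels, leaving
$$p(a)\psi_l'(a+b)+q(a)\psi_l(a+b)\in f_{j+1}E+f_jE.\tag{13}$$
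Here $p=(f_{j+1}-f_j)w$. Neither $p$, nor $q$, nor the space on the right depends on $l$.

For fixed $a$, both factors of $p$ are analytic in $b$. The first is not identically zero, by Lemma 1. The second is not identically zero, by (11) and $\tilde\psi_{j+1}>\tilde\psi_j$. So $p(a)$ vanishes for only countably many $b$. We can therefore fix $b$ such that $p(a)\ne0$ on a countably infinite set $I_0\subset I$.

Consider the map $g\mapsto p\,g'(\cdot+b)+q\,g(\cdot+b)$ on analytic functions on $(0,\infty)$. The Wronskian of any two functions in its kernel vanishes on $I_0+b$, and hence identically. So the kernel has dimension at most 1. By (13), $\psi_{j+2},\dots,\psi_K$ span a space of dimension at most $2(d+2)+1$. Lemma 2 shows that $G$ is gamma. Exchanging the two models, $\tilde G$ is gamma as well.

**Step 4: The shapes coincide.** Rescale both frailties to have rate 1, and carry out Steps 1 and 2 for the rescaled models. The shapes $\alpha$ and $\tilde\alpha$ differ, so $\kappa=(\alpha+j)/(\tilde\alpha+j)$ is positive and different from 1. Along a single gap, (3) gives
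$$1+\tilde A=\{1+\tilde A(x(a))\}\Big(\frac{1+a+b}{1+a}\Big)^{\kappa}.$$
Since $\psi_j(s)=(\alpha+j)/(1+s)$, equation (10) becomes
$$w=c_1(a)(1+a+b)+c_2(a)(1+a+b)^{1-\kappa},\qquad c_2(a)>0.$$
Differentiate $n\ge2$ times at a fixed $b$. As $1-\kappa$ is not a nonnegative integer, $E$ contains $c_2(a)(1+a+b)^{1-\kappa-n}$ for every such $n$. These functions of $a$ are linearly independent, which contradicts $\dim E<\infty$.

Hence $G\sim\tilde G$. The assertion about $\tilde H$ follows from (3), as noted in Sect. 2.1. □

## Appendix C: proofs of Theorems 2 and 3

For a frailty distribution $G$, put $a_0=0$ and define $a_{l+1}$ by $\varphi_l(a_{l+1})=\varphi_l(a_l)-e_{l+1}$. Write $\Phi^G_k(e_1,\dots,e_k)=a_k$. This function is analytic near every point of $(0,\infty)\times[0,\infty)^{k-1}$. By (2),
$$A(x)=\Phi_k^G(e(x)),\qquad e_l(x)=\Lambda(t_l|t_1,\dots,t_{l-1}).\tag{14}$$

The next lemma says that exposures computed under different frailties vary independently. Its proof borrows the rank argument for accessibility in control theory (Sussmann and Jurdjevic 1972), and the classical idea that symmetries of a web are determined by a finite jet.

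**Lemma 3** *There are integers $k_1<k_2<\cdots$ such that, for nondegenerate and pairwise inequivalent $G_1,\dots,G_r$ and all $k\ge k_r$, the map $\Phi_k=(\Phi_k^{G_1},\dots,\Phi_k^{G_r})$ has rank $r$ on a dense open subset of $(0,\infty)^k$.*

*Proof* Let $\rho_k$ be the maximal rank of $\Phi_k$ on $(0,\infty)^k$. By analyticity, it is attained on a dense open set. By continuity, it is not exceeded where some of $e_2,\dots,e_k$ vanish. Since $\Phi_{k+1}(e,0)=\Phi_k(e)$, the sequence $\rho_k$ is nondecreasing.

Take $k_1=1$. For $r\ge2$, put $j=k_{r-1}$ and $k_r=j+L(2r)+1$, so that $k_r\ge r$. Suppose that $\rho_{k_r}<r$. By induction, there is a point of $(0,\infty)^j$ near which every $r-1$ components of $\Phi_j$ have rank $r-1$. The image of a small neighborhood is an analytic hypersurface $\Sigma$, whose normal $(c_1,\dots,c_r)$ has no zero coordinate.

Let $j\le l\le j+L(2r)$. At $(e,0,\dots,0)$, the range of $d\Phi_{l+1}$ contains the tangent space of $\Sigma$ at $(a_1,\dots,a_r)=\Phi_j(e)$. It also contains the last partial derivative,
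$$V_l=\big(1/\psi_l^{G_1}(a_1),\dots,1/\psi_l^{G_r}(a_r)\big).$$
The rank is at most $r-1$, so the vector field $V_l$ is tangent to $\Sigma$.

Suppose first that $r=2$. Use the two models with $\tau=\infty$ and $\Lambda(t|x)=t$, for which $e(x)=x$. The curve $(a+b,\tilde a+R(b))$ of Appendix A is a trajectory of $V_j$. When started in $\Sigma$, it stays there for small $b$. Along it $V_j$ and $V_{j+1}$ are parallel, which means that $f_j=f_{j+1}$. Lemma 1 then gives $G_1\sim G_2$, a contradiction.

Now let $r\ge3$ and fix $a^\circ\in\Sigma$. A linear combination $X=(X_1(a_1),\dots,X_r(a_r))$ of these $V_l$ satisfies $\sum_ic_iX_i=0$ on $\Sigma$. We claim that $X$ is determined by the $2r$ numbers $X_i(a_i^\circ)$ and $X_i'(a_i^\circ)$.

Suppose that these numbers vanish and $X\ne0$. Let $n\ge2$ be the least order of vanishing among the $X_i$, and let $\lambda_i$ be their Taylor coefficients of order $n$. Expansion along curves in $\Sigma$ gives
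$$\sum_ic_i(a^\circ)\lambda_iv_i^n=0\quad\text{whenever}\quad\sum_ic_i(a^\circ)v_i=0.$$
Choose $i$ with $\lambda_i\ne0$, and eliminate $v_i$ using the constraint. At least two free variables remain, so $v_i^n$ produces a mixed monomial that no other term can cancel. This is impossible, and the claim follows.

The $V_l$ thus span a space of dimension at most $2r$. By Lemma 2, each $G_i$ is gamma, say with shape $\alpha_i$ and rate $\beta_i$. The shapes are distinct, and
$$\log\{1+\Phi_r^{G_i}(e)/\beta_i\}=\sum_{l=1}^r\frac{e_l}{\alpha_i+l-1}.$$
The coefficients form a nonsingular Cauchy matrix. Hence $\rho_r=r$, which contradicts $\rho_{k_r}<r$. □

*Proof of Theorem 2* Put $k=k_{d+2}$ and $K_2(d)=k+1$. Suppose that there are models $(H^i,G_i)$, $i=0,\dots,d+1$, with covariate $U$ and pairwise inequivalent frailties, that agree to order $k+1$. At most one frailty is degenerate, so we may assume that $G_1,\dots,G_{d+1}$ are not.

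The map $x\mapsto e(x)$ is common to all the models. It is continuous and injective. By invariance of domain, it is a homeomorphism from $\mathcal X_k$ onto an open subset of $(0,\infty)^k$.

Apply Lemma 3 to the nondegenerate $G_i$, and take a local section of $\Phi_k$ at a point of full rank in this open set. If $G_0$ is nondegenerate, hold its coordinate fixed. By (14), we obtain a continuous map $\sigma$ from an open box in $\mathbb R^{d+1}$ into $\mathcal X_k$ such that
$$A^i(\sigma(a))=a_i\quad(1\le i\le d+1),\qquad \psi_k^{G_0}(A^0(\sigma(a)))\ \text{is constant}.$$
By the limit in (5), $U(x)$ determines every ratio $\psi_k^{G_0}(A^0(x))/\psi_k^{G_i}(A^i(x))$. For $i\ge1$, the function $\psi_k^{G_i}$ is strictly decreasing. So $U\circ\sigma$ is a continuous injection from an open subset of $\mathbb R^{d+1}$ into $\mathbb R^d$, which contradicts invariance of domain. Example 3 shows that the bound is attained. □

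*Proof of Theorem 3* (a) By (4), $G$ is nondegenerate, and there are $x,x'\in\mathcal X_k$ with $U(x)=U(x')$ and $a=A(x)\ne a'=A(x')$. In particular, $k\ge1$. Each model has the same hazard after $x$ as after $x'$. So (5) gives $R_x=R_{x'}$ near zero, and $f_k$ and $R''/R'$ are the same for the two histories.

By Condition 1, $U(x,t)=U(x',t)$ for small $t$. The limit in (5), taken at $(x,t)$, equals $f_{k+1}(H(t|x))$ and is determined by $U(x,t)$. Hence $f_{k+1}$ is also the same for the two histories near zero.

Compare the two versions of (6). Since $\psi_{k+1}(a+b)\ne\psi_{k+1}(a'+b)$, we must have $f_k=f_{k+1}$ near zero. Lemma 1 gives $G\sim\tilde G$.

(b) Suppose that two finite-memory models generate the same law and that $G\not\sim\tilde G$. We may assume that $G$ is nondegenerate. Choose a common memory length $m\ge1$, and let $U$ list the last $m$ recurrence times, or all of them if there are fewer. This covariate satisfies Condition 1. By part (a), it is sufficient on every $\mathcal X_k$. By (4), $A$ is therefore a function of $U$ on every $\mathcal X_k$.

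Let $x,x'\in\mathcal X_k$ have $|x|=|x'|$, and let $y$ consist of $m$ further gaps. Then $U(x,y)=U(x',y)$, so $A(x,y)=A(x',y)$. Letting the gaps of $y$ tend to zero, the last one first, gives $A(x)=A(x')$. Thus $A(x)=B_k(|x|)$ for a continuous function $B_k$. Since $A(x,t)\to A(x)$ as $t\downarrow0$, we have $B_{k+1}=B_k$ for $k\ge1$. So the first model is mixed Poisson, with $B=H(\cdot|\emptyset)$.

If $\tilde G$ were nondegenerate, the second model would be mixed Poisson too. Both would then satisfy $H(s|x,t)=H(t+s|x)-H(t|x)$. The limit in (5) at $(x,t)$ would equal $R_x'(H(t|x))$, giving $f_{k+1}=f_k$ on an interval. Lemma 1 excludes this, so $\tilde G$ is degenerate.

Hence there are at most two inequivalent finite-memory models, and two occur only for a mixed Poisson law with nondegenerate frailty. Conversely, such a law has
$$\Lambda(t|x)=\varphi_k(B(|x|))-\varphi_k(B(|x|+t)).$$
This has finite memory, so taking $H=\Lambda$ and $Z=1$ gives a second model. □

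## References

Aalen OO, Fosen J, Weedon-Fekjær H, Borgan Ø, Husebye E (2004) Dynamic analysis of multivariate failure time data. Biometrics 60:764–773

Abbring JH, Chiappori P-A, Pinquet J (2003) Moral hazard and dynamic insurance data. J Eur Econ Assoc 1:767–820

Ax J (1971) On Schanuel's conjectures. Ann Math 93:252–268

Bonhomme S, Dano K, Graham BS (2025) Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569

Chen F, Ling HK, Ying Z (2025) A dynamic factor model for multivariate counting process data. arXiv:2503.01081

Du P (2009) Nonparametric modeling of the gap time in recurrent event data. Lifetime Data Anal 15:256–277

Du P, Jiang Y, Wang Y (2011) Smoothing spline ANOVA frailty model for recurrent event data. Biometrics 67:1330–1339

Elbers C, Ridder G (1982) True and spurious duration dependence: the identifiability of the proportional hazard model. Rev Econ Stud 49:403–409

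Feller W (1943) On a general class of "contagious" distributions. Ann Math Stat 14:389–400

Frijters P (2002) The non-parametric identification of lagged duration dependence. Econ Lett 75:289–292

Hartshorne R (1977) Algebraic geometry. Springer, New York

Heckman JJ, Borjas GJ (1980) Does unemployment cause future unemployment? Definitions, questions and answers from a continuous time model of heterogeneity and state dependence. Economica 47:247–283

Honoré BE (1993) Identification results for duration models with multiple spells. Rev Econ Stud 60:241–246

Kijima M (1989) Some results for repairable systems with general repair. J Appl Probab 26:89–102

Liu X (2026) What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276

Petrillo G (2026) When is a Hawkes process a Cox process? arXiv:2612.26908

Picchio M (2011) Lagged duration dependence in mixed proportional hazard models. IZA Discussion Paper 6089

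Sussmann HJ, Jurdjevic V (1972) Controllability of nonlinear systems. J Differ Equ 12:95–116

van den Dries L, Schmidt K (1984) Bounds in the theory of polynomial rings over fields. A nonstandard approach. Invent Math 76:77–91
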